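# Pareto Monte Carlo Tree Search on Gaussian Trees: A Logarithmic Gap to the Front and a Sharp Depth Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pareto Monte Carlo tree search keeps one average reward vector per node and spreads its visits over the non-dominated children. Its known guarantees compare children through their limiting averages, but do not say how good those averages are. We answer this question in the limit of unlimited search, on $K$-ary trees of depth $H$ with i.i.d. Gaussian edge rewards. For a fixed number $D$ of equicorrelated objectives, the reward grows linearly in $H$ and misses the Pareto front of all paths by only a logarithmic amount. We find the exact constant, which comes from Brownian motion in a cone. We also show that the rollouts concentrate near the equal-weight optimum. For many independent objectives there is a sharp threshold at depth $D\ln D/(2\ln K)$. Below it the search is exponentially close to uniformly random play, and this first fails at the threshold, up to a factor $1+o(1)$.

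## I. INTRODUCTION

A planner with competing objectives is often asked to work without weights. The Pareto Monte Carlo tree search (Pareto MCTS) of Chen and Liu [1] does so by a local rule. At each node it discards the children whose confidence vectors are dominated and picks one of the others at random. The sampled rewards are then averaged along the path.

With one objective, these averages converge to the best reward in the subtree. With several, they mix incomparable rewards, and a mixture can be poor. For example, a node with leaves $(3,3)$, $(4,-7)$ and $(-7,4)$ acquires the value $(0,0)$. It loses to a sibling whose leaves are all near $(1,1)$, although $(3,3)$ dominates every one of them.

Such losses can occur at every level of a deep tree. Moreover, two independent standard Gaussian vectors in $\mathbb R^D$ are comparable with probability only $2^{1-D}$, so the rule rarely has anything to discard. One might therefore expect it to lose a constant fraction of the reward, and almost all of it when $D$ is large. We ask what happens on a typical tree: *how far from the Pareto front of complete paths does Pareto MCTS end up?*

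We study the limit of unlimited search on trees with i.i.d. Gaussian edge rewards. Our contributions are as follows.

- For a fixed number of equicorrelated objectives, each objective earns $v+o(1)$ per level, for an explicit $v$. The Pareto gap is $(\frac{v(\omega-1)}2+o(1))\log_KH$, where $\omega$ is a cone exponent. It equals $D$ for independent objectives and $\pi/\arccos(-\rho)$ for two objectives with correlation $\rho$.
- In the same setting, the front has diameter of order $H$, but the rollouts stay within root mean square distance $O(\sqrt{H\ln H})$ of the equal-weight optimum.
- For $D\to\infty$ independent objectives, we show that the limit first departs from uniformly random play at depth $(1+o(1))D\ln D/(2\ln K)$.

## II. RELATED WORK

The selection rule of [1] adapts Pareto UCB1 [2], and its analysis follows that of UCT [3]. It assumes that the expected averages of the children converge, and it measures optimality against their limits. The later analysis in [4] is of the same kind. Other methods store a global front [5] or a convex hull at each node [6]. Painter et al. [6] showed by example that sample averages can hide optimal policies. To our knowledge, the quality of the limiting averages has not been determined on any model of deep trees.

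Trees with independent edge rewards are a classical test for search [7], and their path rewards form a branching random walk. The scalar maximum has a logarithmic correction with coefficient $3/2$ [8], [9]. Blanchet et al. [10] found the correction for reaching a ball in $\mathbb R^D$, and we use their result to locate the front. We also use the standard change of measure along a path [11], and the idea of Dekking and Host [12] that a large spread forces a large advance.

Our recursion is not monotone, since improving one child can lower the parent's value in another objective. Methods for monotone recursions, such as [13], therefore do not apply directly. A related lack of comparison occurs for non-local reaction fronts [14].

Among $n$ independent points, dominance disappears when $D$ is of order $\ln n$ [15], [16]. Our threshold differs from this prediction both for $n=K$ siblings and for $n=K^H$ paths. In terms of the number $n$ of paths, it lies at $D\sim2\ln n/\ln\ln n$.

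## III. PRELIMINARIES

### A. Pareto Optimality

Write $x\preceq y$ if $x_d\le y_d$ for every $d$. Write $x\prec y$, and say that $y$ dominates $x$, if also $x\ne y$. Let $\mathbf 1=(1,\dots,1)$ and $S(x)=\sum_dx_d$.

If $R(w)$ is the total reward of the path to leaf $w$, the Pareto gap [2] of a vector $x$ is
$$\operatorname{Gap}(x)=\Big(\max_w\min_d\,(R_d(w)-x_d)\Big)^+ .$$

### B. Gaussian Trees

Fix $K,D\ge2$ and take the complete $K$-ary tree of depth $H$. The edge into node $c$ has reward $\xi(c)\sim N(0,\Sigma)$, where
$$\Sigma=(1-\rho)I+\rho\mathbf 1\mathbf 1^\top,\qquad -\tfrac1{D-1}<\rho<1 .$$
The rewards are independent, drawn once, and then fixed. A rollout ending at leaf $w$ returns $R(w)$. Throughout, $W_n$ denotes a random walk from $0$ with $N(0,\Sigma)$ steps. Put
$$v=\sqrt{2(1+(D-1)\rho)\ln K/D}.$$

Let $\omega$ be the degree of the positive homogeneous harmonic function on the cone $\Sigma^{-1/2}\mathbb R_+^D$ that vanishes on its boundary. Since the cone is strictly smaller than a half-space, $\omega>1$. Put $\beta=\omega+D/2>2$. The heat kernel expansion in a cone [17] gives, for Brownian motion $B$ with covariance $\Sigma$,
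$$\mathbb P\big(B_t\succeq-\mathbf 1\text{ for all }t\le T,\ B_T\preceq\mathbf 1\big)\asymp T^{-\beta},\qquad T\ge1. \tag{1}$$
If $\rho=0$ then $\omega=D$. If $D=2$ then $\omega=\pi/\arccos(-\rho)$.

## IV. APPROACH

### A. Methodology Overview

We first reduce unlimited search to a recursion on the tree. Say that a child *wins* if it dominates all its siblings. A path that wins at every level carries its reward to the root without averaging. The cost of keeping such a path ahead in every objective is a cone probability, which is only polynomially small, while the number of paths is exponential. This explains the logarithmic gap. Comparing $K^H$ with the orthant survival probability, roughly $H^{-D/2}$, explains the threshold.

The main difficulty is that the siblings to be beaten are produced by the same recursion. We must bound their spread, and also show that repeated averaging offers no cheaper route to the root.

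### B. The Limit of Pareto MCTS

Pareto MCTS first expands every child of a node. Afterwards it adds $\sqrt{(4\ln n+\ln D)/(2n_c)}$ to each coordinate of the average reward of child $c$. Here $n$ and $n_c$ count the visits to the node and to the child. It then chooses uniformly among the non-dominated vectors.

**Definition 1 (Pareto Value).** Set $V=0$ at the leaves. The *score* of a child is $Q(c)=\xi(c)+V(c)$. Let $\mathcal P(u)$ be the set of children of $u$ with non-dominated scores, and set
$$V(u)=\frac1{|\mathcal P(u)|}\sum_{c\in\mathcal P(u)}Q(c).$$
Node $u$ *prunes* if $|\mathcal P(u)|<K$. Let $\Pi$ be the law of the leaf reached from the root by always moving uniformly into $\mathcal P(u)$.

**Lemma 1.** *Almost surely, as the number of rollouts tends to infinity, their empirical distribution converges to $\Pi$. Their average reward converges to $V(\mathrm{root})=\sum_w\Pi(w)R(w)$.*

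*Proof.* See Appendix A. ∎

### C. Algorithm Analysis

Let $V_h$ be the value of a node of height $h$, and let $Q_h=V_{h-1}+\xi$ be the score of one of its children. Both have exchangeable coordinates. Let $U_h$ be the plain average of all path rewards below the same node, which is the value of uniformly random play.

**Lemma 2 (Winning Paths).** *Let $F_h(x)=\mathbb P(Q_h\prec x)^{K-1}$, and let $W$ be independent of $V_h$. For all $h\ge0$ and $n\ge1$,*
$$K^n\,\mathbb E\prod_{i=1}^nF_{h+i}(V_h+W_i)\le1 .$$

*Proof.* The expectation is the probability that a given path from height $h$ to height $h+n$ wins at every step. At most one of the $K^n$ paths into a node does so. ∎

**Theorem 1 (Distance to the Front).** *Fix $K,D,\rho$ as in Section III-B, and let $H\to\infty$.*

*(a) $V_H=v\big(H-\frac\beta2\log_KH\big)\mathbf 1+o_{\mathbb P}(\ln H)$.*

*(b) $\operatorname{Gap}(V_H)=\frac{v(\omega-1)}2\log_KH+o_{\mathbb P}(\ln H)$.*

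*(c) Let $w^*$ maximize $S(R(w))$. There is a constant $C$ such that, with probability tending to one,*
$$\sum_w\Pi(w)\operatorname{Gap}(R(w))\le C\ln H,\qquad \sum_w\Pi(w)\|R(w)-R(w^*)\|_2^2\le CH\ln H .$$

*Proof.* See Appendix B. ∎

The front also contains the maximizer of the first objective, which earns $\sqrt{2\ln K}>v$ per level in that objective [9]. Its diameter is therefore of order $H$, and the rollouts concentrate in a vanishingly small part of it.

**Theorem 2 (Depth Threshold).** *Let $\rho=0$, fix $K$ and $\varepsilon\in(0,1/2]$, and put $H_*=D\ln D/(2\ln K)$. There is an absolute constant $c>0$ such that the following hold for all $D\ge D_0(K,\varepsilon)$.*

*(a) For every $1\le h\le(1-\varepsilon)H_*$, a node of height $h$ prunes with probability at most $e^{-cD}$, and $\mathbb E\|V_h-U_h\|_\infty\le e^{-cD}$.*

*(b) For some $h\le(1+\varepsilon)H_*$, we have $\mathbb E\|V_h-U_h\|_\infty>\sqrt D$.*

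*Proof.* See Appendix C. ∎

## V. EXAMPLES

### A. Two Objectives

Definition 1 commutes with shifting and positive rescaling of each objective. Theorem 1 thus covers every non-degenerate Gaussian law with two objectives, after standardization. The weights defining $w^*$ are then the reciprocal standard deviations.

| Correlation $\rho$ | $\omega$ | Limit of $\operatorname{Gap}(V_H)/(v\log_KH)$ |
|---|---|---|
| $1/2$ | $3/2$ | $1/4$ |
| $0$ | $2$ | $1/2$ |
| $-1/2$ | $3$ | $1$ |

### B. Many Independent Objectives

Good paths exist well before the threshold. Suppose $h/D\to\infty$, and let $Z$ count the leaves with $R(w)\succeq\sqrt h\,\mathbf 1$. Put $p=\Phi(-1)$, where $\Phi$ is the standard normal distribution function.

Two paths sharing $j$ edges have correlation $j/h$. By Gebelein's maximal correlation inequality, both meet the requirement in a given coordinate with probability at most $p^2+pj/h\le p^2e^{j/(hp)}$. The overlap $J$ of two uniform leaves satisfies $\mathbb P(J\ge j)\le K^{-j}$. Hence
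$$\mathbb EZ^2/(\mathbb EZ)^2\le\mathbb Ee^{DJ/(hp)}\to1,$$
and $Z>0$ with high probability. If also $D\to\infty$ and $h\le(1-\varepsilon)H_*$, Theorem 2 gives $\|V_h\|_\infty=O_{\mathbb P}(\sqrt{\ln D})$. The search then misses the front by at least $(1-o_{\mathbb P}(1))\sqrt h$.

## VI. CONCLUSION

On deep Gaussian trees with a fixed number of equicorrelated objectives, local Pareto selection comes within a logarithmic distance of the front and concentrates near the equal-weight optimum. With many independent objectives, it behaves like random play until depth $D\ln D/(2\ln K)$. These results concern the limit of unlimited search and give no rate in the number of rollouts. Theorem 2 locates the first departure from random play, but does not determine the value just beyond it.

## APPENDIX

### A. Proof of Lemma 1

Suppose a node is visited infinitely often and its child $c$ is not. The bonus of $c$ grows like $\sqrt{\ln n}$, while that of an infinitely visited child is $o(\sqrt{\ln n})$. Averages are bounded, so $c$ eventually dominates every infinitely visited child, a contradiction. Thus all nodes are visited infinitely often.

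We induct on the height of $u$. Almost surely the scores of its children differ by at least some $g>0$ in every coordinate. By induction their averages are eventually within $g/4$ of their scores, up to a common shift.

Call a child *rare* when its bonus exceeds $g/4$. Call a visit *irregular* when a rare child has a non-dominated confidence vector. Rare children are selected $O(\ln n)$ times in $n$ visits, and an irregular visit selects one with probability at least $1/K$. By the martingale strong law, there are $o(n)$ irregular visits.

Consider a late regular visit. A child outside $\mathcal P(u)$ is either rare, and so excluded, or is still dominated after adding the bonuses. If $c\in\mathcal P(u)$ were excluded, it would be dominated by a non-rare child $c'$. Then $Q(c')+\frac g2\mathbf 1\succeq Q(c)-\frac g4\mathbf 1$, which forces $Q(c')\succ Q(c)$, a contradiction. So the choice is uniform on $\mathcal P(u)$, and the strong law completes the induction. ∎

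### B. Proof of Theorem 1

Constants may depend on $K,D,\rho$.

#### 1) Centering

Put $\lambda=2\ln K/(Dv)$, $\gamma=\beta/(\lambda D)$ and $\zeta=\xi-v\mathbf 1$. Completing the square gives
$$K\,\mathbb E[e^{\lambda S(\zeta)}f(\zeta)]=\mathbb Ef(\xi). \tag{2}$$
Define
$$X_h=V_h-vh\mathbf 1,\qquad Y_h=X_{h-1}+\zeta,\qquad q_h(x)=\mathbb P(Y_h\prec x)^{K-1}.$$
Part (a) says that $X_H=-(\gamma\ln H)\mathbf 1+o_{\mathbb P}(\ln H)$.

The sum $S(X_h)$ is at most the largest sum among the $K$ centered scores. By (2) and induction,
$$\mathbb Ee^{\lambda S(X_h)}\le K\,\mathbb Ee^{\lambda S(Y_h)}\le1. \tag{3}$$

Define the *lag* $a_h=\ln\mathbb Ee^{-X_{h,1}}$. Then $a_0=0$, and $a_h\ge0$ by (3), symmetry and Jensen's inequality. An average is at least its smallest term, so $a_{h+1}\le a_h+C_0$ with $C_0=\ln K+v+1/2$. Markov's inequality gives
$$\mathbb P(X_{h,d}<-a_h-y)\le e^{-y}. \tag{4}$$
A lower bound on every coordinate and an upper bound on the sum control every coordinate from above. Thus, for $y\ge0$,
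$$\mathbb P\big(\|Y_h\|_\infty>D(a_{h-1}+C_0+y)\big)\le De^{-y}+e^{-\lambda y}. \tag{5}$$

#### 2) A large spread reduces the lag

**Lemma 3.** *For every $p>0$ there is $A$ with the following property. If $h\ge0$, $j\ge A$ and $a_{h+j}\ge a_h-j$, then $q_{h+1}(x)\ge e^{-p}$ for all $x\succeq(Aj-a_h)\mathbf 1$.*

*Proof.* By a union bound over coordinates, siblings and the last increment, it suffices to prove the following. For each $p\in(0,1/2]$ and large $A$, if $j\ge A$ and $\mathbb P(X_{h,1}+a_h>Aj)\ge p$, then $a_{h+j}<a_h-j$.

Let $\alpha=1/K$ and $g=\alpha\max+(1-\alpha)\min$, a function of $K$ reals. The child with the largest first coordinate is never dominated. So the first coordinate of a value is at least $g$ of the first coordinates of the scores.

Let $G_i$ be obtained by iterating $g$ on $K^i$ independent Bernoulli($p$) variables. We claim that for some $c_1,C_1>0$,
$$\mathbb P(G_j<c_1)\le C_1e^{-(C_0+2)j}. \tag{6}$$

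Choose $r\ge1$ so large that $(1-\alpha)K^{1/r}\le1-3\alpha/4$ and $(1-\alpha/4)^r\le e^{-C_0-2}$. Choose $i_0$ with $(1-p)^{K^{i_0}/r}\le\alpha/16$. For $i\ge i_0$ define
$$t_{i_0}=\alpha^{i_0},\qquad n_i=\|(t_i-G_i)^+\|_{L^r},\qquad t_{i+1}=t_i-2n_i .$$
Since $G_i\ge\alpha^i$ unless all its inputs vanish, $n_{i_0}\le\alpha t_{i_0}/16$. Also $\mathbb P(G_i<t_{i+1})\le2^{-r}$.

For the maximum of $K$ independent copies of $G_i$, this gives $\|(t_{i+1}-\max)^+\|_{L^r}\le n_i/2$. For the minimum we have $\|(t_{i+1}-\min)^+\|_{L^r}\le K^{1/r}n_i$. Convexity now yields $n_{i+1}\le(1-\alpha/4)n_i$. Consequently $t_i\ge t_{i_0}/2$ for all $i$, and Markov's inequality gives (6) with $c_1=t_{i_0}/4$.

Now take a node of height $h+j$. For each descendant $w$ at height $h$, let $T_w$ be its first centered coordinate plus $a_h$. Let $Z_w$ be the sum of the first coordinates of $\zeta$ on the connecting path. By thinning, choose Bernoulli($p$) variables $I_w$ such that $I_w=1$ implies $T_w>Aj$, with the pairs $(T_w,I_w)$ independent. Then $T_w\ge AjI_w-T_w^-$.

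The function $g$ is monotone and positively homogeneous, and $g(y+z)\ge g(y)+\min z$. Therefore
$$X_{h+j,1}+a_h\ge AjG_j+\min_w(Z_w-T_w^-).$$
Setting $I_w$ to zero produces $G^w\le G_j$, which is independent of $T_w$ and satisfies $\mathbb Ee^{-AjG^w}\le2\,\mathbb Ee^{-AjG_j}$. Also $\mathbb Ee^{T_w^-}\le1+\mathbb Ee^{-T_w}=2$. Summing over $w$,
$$e^{a_{h+j}-a_h}\le4e^{C_0j}\big(e^{-c_1Aj}+C_1e^{-(C_0+2)j}\big).$$
This is less than $e^{-j}$ when $A$ is large and $j\ge A$. ∎

**Lemma 4.** *For every $\eta>0$ there is $C_\eta$ such that $a_{h+j}\le a_h+\eta j+C_\eta$ for all $h,j\ge0$.*

*Proof.* The function $\Lambda(j)=\sup_h(a_{h+j}-a_h)$ is subadditive and lies in $[0,C_0j]$. We must show that $\kappa=\lim\Lambda(j)/j$ is zero. Suppose $\kappa>0$.

Put $\theta=\min(\kappa/4,v)$ and $\delta=(1-(1-\theta/v)^2)\ln K>0$. Take $A$ from Lemma 3 with $p=\delta/2$, and put $\eta=\kappa/(2+4A)$.

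For each $N$ there is an $h$ with $a_{h+i}\ge a_h+(\kappa-\eta)i$ for all $i\le N$. Otherwise, concatenating intervals that violate this would give $\Lambda(j)\le(\kappa-\eta)j+C_0N$. We also have $a_{h+i}\le a_h+(\kappa+\eta)i+C$, with $C$ independent of $h$.

Lemma 3 thus applies at height $h+i$ with $j=\lceil2\eta i+C+A\rceil$, provided $i+j\le N$. Given $n$, take $N$ large enough. Then, for $1\le i\le n$,
$$q_{h+i}(x)\ge e^{-\delta/2}\quad\text{whenever }x\succeq(C'-a_h-\kappa i/2)\mathbf 1,$$
where $C'$ does not depend on $h$ or $n$.

By (4), $X_h\succeq-(a_h+\ln2D)\mathbf 1$ with probability at least $1/2$. Change the mean of $\zeta$ from $-v\mathbf 1$ to $-\theta\mathbf 1$, at a relative entropy of $\ln K-\delta$ per step. Under the new law, the partial sums stay above $(C'+\ln2D-\kappa i/2)\mathbf 1$ forever with positive probability. Under the original law, they therefore do so for $n$ steps with probability at least $K^{-n}e^{\delta n-o(n)}$. Lemma 2 gives $1\ge e^{\delta n/2-o(n)}$, which is false for large $n$. ∎

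#### 3) The lower bound

We show that
$$\limsup_{h\to\infty}a_h/\ln h\le\gamma. \tag{7}$$
If not, then $a_h-\gamma'\ln h$ is unbounded above for some $\gamma'>\gamma$. Its record times give arbitrarily large $t$ with
$$R:=a_t\ge\gamma'\ln t,\qquad a_h\le R\quad(h\le t).$$
Lemma 4 gives $R=o(t)$. Fix a small $\varepsilon>0$ and put $T=\lceil R/\varepsilon\rceil$. Unsubscripted constants below do not depend on $\varepsilon$. We have two barriers.

First, by (5), $q_h(x)\ge1-(h+1)^{-2}$ whenever $x\succeq b_h\mathbf 1$, where $b_h=C(a_{h-1}+\ln(h+1))$. Here $b_h=o(h)$, and $b_h\le C_2R$ for $h\le t$.

Second, Lemma 4 gives $a_h=R-o(R)$ uniformly on $[t-2T,t]$. Apply Lemma 3 with $p=\varepsilon^2$ and $j=\lfloor\varepsilon R/(2A)\rfloor$. For large $t$ and $t-2T<h\le t-T$, it gives $q_h(x)\ge e^{-\varepsilon^2}$ whenever $x\succeq-(1-\varepsilon)R\mathbf 1$.

Put $n=t-T$. Lemma 2 and (2) give
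$$1\ge\mathbb E\Big[e^{-\lambda S(W_n)}\prod_{i=1}^nq_i(W_i)\Big]. \tag{8}$$
We restrict the walk in three phases.

- In the first $T$ steps, it stays above $b_i\mathbf 1$ and ends in $[C_2R+1,(C_2+2)R]^D$. With drift $(C_2+1)\varepsilon\mathbf 1$, this has probability bounded below. Removing the drift leaves probability at least $c_\varepsilon e^{-C\varepsilon R}$.
- In the next $t-3T$ steps, its displacement stays above $-\mathbf 1$ and ends in $[-1,1]^D$. By (1), this has probability at least $t^{-\beta}/C$.
- In the last $T$ steps, it stays within sup-distance $\varepsilon R$ of the straight segment to $-(1-2\varepsilon)R\mathbf 1$. The required drift is $O(\varepsilon)$, so this has probability at least $e^{-C\varepsilon R}/2$.

On this event the product in (8) is at least $\frac12e^{-\varepsilon^2T}$, and $S(W_n)\le-D(1-3\varepsilon)R$. Hence
$$(\lambda D-C\varepsilon)R\le\beta\ln t+C_\varepsilon .$$
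For small $\varepsilon$ this contradicts $R\ge\gamma'\ln t$, proving (7).

#### 4) The upper bound

Let $b=C_3\ln H$ and $\mathcal B=[-b,b]^D$. By (5) and (7), we can choose $C_3$ so that, for large $H$ and all $h\le H$,
$$K\,\mathbb P(Y_h\notin\mathcal B)\le H^{-2\beta-4}. \tag{9}$$
In particular, $q_h(x)\le H^{-\beta-2}$ if a coordinate of $x$ is below $-b$.

Let $\nu_h(dx)=e^{\lambda S(x)}\mathbb P(X_h\in dx)$, and let $\mathcal N$ be the law $N(0,\Sigma)$. Split $\nu_h$ according to whether some child wins. By (2),
$$\nu_h=q_h\cdot(\nu_{h-1}*\mathcal N)+\mu_h+e_h. \tag{10}$$
Here $\mu_h$ comes from the event that no child wins and all centered scores lie in $\mathcal B$. The measure $e_h$ comes from the rest of the event that no child wins.

When no child wins, at least two scores are averaged. So $2S(X_h)$ is at most the sum of the two largest score sums, and (3) gives
$$\mathbb E[e^{2\lambda S(X_h)};\text{ no winner}]\le1 .$$
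By Cauchy–Schwarz and (9), $e_h$ has mass at most $H^{-\beta-2}$.

The measure $\mu_h$ is supported on $\mathcal B$. Every averaging weight is at most $1/2$, so convexity and (2) bound its mass by
$$m_h\le\tfrac12\int_{\mathcal B}(1-q_h)\,d(\nu_{h-1}*\mathcal N). \tag{11}$$
Set $\mu_0=\delta_0$ and $m_0=1$.

Start a walker at time $s$ with law $\mu_s/m_s$, or at $0$ if $m_s=0$. It takes $\mathcal N$-steps and is stopped at time $h>s$ with probability $1-q_h(x)$, where $x$ is its position. We claim that, for $s<t\le H$ and $L=C(\ln H)^{2\beta}$,
$$\mathbb P(\text{not stopped before }t,\text{ and in }\mathcal B\text{ at }t)\le L(t-s)^{-\beta}. \tag{12}$$
Indeed, the walker survives its first visit to a coordinate below $-b$ with probability at most $H^{-\beta-2}$. Without such a visit, its displacement stays above $-2b\mathbf 1$ and ends below $2b\mathbf 1$. The interpolating Brownian motion then stays above $-3b\mathbf 1$, except with probability $CHe^{-b^2/C}$. Rescaling (1) by $3b$ proves (12).

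Let $k(s,t)$ be half the probability that this walker is stopped at time $t$ and in $\mathcal B$. Iterating (10) and using (11) gives
$$m_t\le\sum_{s<t}m_sk(s,t)+H^{-\beta-1},\qquad\sum_tk(s,t)\le\tfrac12,\qquad k(s,t)\le L(t-s)^{-\beta}.$$

Let $k_n$ be the $n$-th power of the matrix $k$. A chain of $n$ links from $s$ to $t$ has a link of length at least $(t-s)/n$. Bounding the other links by row sums gives
$$k_n(s,t)\le CLn^\beta2^{-n}(t-s)^{1-\beta}.$$
Since $\beta>2$, the column sums of $k_n$ are at most $CLn^\beta2^{-n}$. Now use row sums before the long link and column sums after it. This gives
$$k_n(0,t)\le CL^2n^{2\beta+1}2^{-n}t^{-\beta}.$$
Summing over $n$, we get $m_t\le CL^2t^{-\beta}$. The accumulated error term is at most $CLH^{-\beta-1}$ and is absorbed.

Applying (10) and (12) once more yields $\nu_H(\mathcal B)\le CL^3H^{-\beta}$. With (9),
$$\mathbb P(S(X_H)\ge-y)\le CL^3e^{\lambda y}H^{-\beta}+o(1).$$
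Thus $S(X_H)\le-D\gamma\ln H+o_{\mathbb P}(\ln H)$. By (4) and (7), each coordinate is at least $-\gamma\ln H-o_{\mathbb P}(\ln H)$. Together these prove (a).

#### 5) Parts (b) and (c)

Since $\beta/2-(D+2)/4=(\omega-1)/2$, part (b) follows from (a) and
$$\max_w\min_dR_d(w)=v\big(H-\tfrac{D+2}4\log_KH\big)+o_{\mathbb P}(\ln H). \tag{13}$$

For the lower bound we use [10, Theorem 1]. A $K$-ary standard Gaussian branching random walk in $\mathbb R^D$ first reaches a unit ball at distance $x$ at time
$$\frac x{\sqrt{2\ln K}}+\frac{D+2}4\log_Kx+O_{\mathbb P}(\ln\ln x).$$
Apply $\Sigma^{-1/2}$ to the rewards, and take as target the image of $v(H-(\frac{D+2}4+\varepsilon)\log_KH)\mathbf 1$. With high probability it is reached between depths $H-2\varepsilon\log_KH$ and $H$. A fixed continuation to depth $H$ changes the reward by $o_{\mathbb P}(\ln H)$.

For the upper bound, (2) shows that with probability at least $1-1/H$,
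$$S(\text{path reward to depth }h)\le Dvh+(2/\lambda)\ln H\quad\text{for every path and every }h\le H. \tag{14}$$
Let $0\le y=O(\ln H)$. By (2), the expected number of paths obeying (14) with $R(w)\succeq(vH-y)\mathbf 1$ is at most
$$e^{\lambda Dy}\,\mathbb P\Big(\max_{i\le H}S(W_i)\le C\ln H,\ \|W_H\|_\infty\le C\ln H\Big)\le e^{\lambda Dy}(\ln H)^CH^{-3/2}H^{-(D-1)/2}.$$
The last step uses the one-dimensional ballot estimate [11] for $S(W)$, which is independent of the components of $W$ orthogonal to $\mathbf 1$. Taking $y=v(\frac{D+2}4-\varepsilon)\log_KH$ completes (13).

For (c), note that $\operatorname{Gap}(R(w))\le(S(R(w^*))-S(R(w)))/D$. Averaging over $\Pi$ and using (a) and (14) gives the first bound.

For the second, write $|x|^2=x^\top\Sigma^{-1}x$. A chi-square union bound shows that, with high probability, $|R(w)|^2\le2H^2\ln K+CH\ln H$ for all $w$. Expanding the square,
$$|R(w)-vH\mathbf 1|^2\le CH\ln H-2\lambda H\,S(R(w)-vH\mathbf 1).$$
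By (a), the right side has $\Pi$-average $O(H\ln H)$. The same bound holds at $w^*$, because $S(R(w^*))\ge S(V_H)$. ∎

### C. Proof of Theorem 2

Here $\Sigma=I$ and $D$ is large. Put $\ell=\ln D$, $N=\lceil\ell^{2/3}\rceil$ and, until the last subsection, $H=\lfloor(1-\varepsilon)H_*\rfloor$. The tree has at most $2D^{(1-\varepsilon)D/2}$ nodes.

Call $r(x)=\|x\|_1/D$ the *radius* of $x$. The radius of a node is that of its value. Gaussian concentration gives
$$\mathbb P(r(\xi)>1+t)\le e^{-Dt^2/2}. \tag{15}$$
Let $\mathcal G$ be the event that the total reward of every path segment of length $j$ has radius at most $\ell\sqrt j$. By (15), $\mathbb P(\mathcal G^c)\le D^{-D}$. On $\mathcal G$, all nodes have radius at most $D$.

#### 1) Estimates along one path

Fix an upward path with values $x_0,x_1,\dots,x_n$. At each step, the scores of the $K-1$ siblings are independent of the path's earlier steps and of its edge rewards.

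The *type* of a step is the set $\mathcal P$ at its upper node. A step is *clean* if the path's child wins. It is *$b$-calm* if all sibling scores have radius at most $b$, where $b\ge1$. At a calm step of a given type,
$$x_i=\alpha_i(x_{i-1}+\xi_i)+z_i. \tag{16}$$
At a clean step, $\alpha_i=1$ and $z_i=0$. Otherwise $\alpha_i\le1/2$, and $z_i$ is a fixed linear combination of sibling scores with $r(z_i)\le b$.

**Lemma 5.** *Prescribe types that include $m\ge1$ consecutive clean steps preceded by $f$ unclean steps in total. Given $x_0$, the probability that all steps are $b$-calm and have these types is at most*
$$\big(C_*(2^{-f}r(x_0)+b)/\sqrt m\big)^D,$$
*where $C_*$ is an absolute constant.*

*Proof.* Condition on the sibling scores at the unclean steps, and define the $x_i$ by (16). A vector of radius at most $b$ has at most $D/2$ coordinates below $-2b$. By exchangeability, a sibling score has radius at most $b$ and is dominated by $x$ with probability at most $2^{-\#\{d:\,x_d<-2b\}}$.

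It therefore suffices to bound the survival probability of $D$ independent scalar processes. Each follows (16) and is killed with probability $1/2$ at every clean step that ends below $-2b$.

The function $\varphi(y)=(y+2b)^++2$ is superharmonic for clean steps with this killing. Indeed, for a standard normal $Z$,
$$\mathbb E(a+Z)^+-a^+=\mathbb E(Z-|a|)^+\le\Phi(-a).$$
So a clean run increases $\mathbb E[y^+;\text{ alive}]$ by at most $2b+2$. An unclean step at least halves this quantity and then adds at most $1+|z_{i,d}|$. At the start of the prescribed run, its average over $d$ is thus at most $2^{-f}r(x_0)+Cb$.

Survival through a clean run and $\varphi(y+W_{m,1})$ are both increasing in the increments. For a start $y\ge0$, Harris's inequality gives
$$\mathbb P(\text{survive})\sqrt{m/2\pi}\le\mathbb P(\text{survive})\,\mathbb E\varphi(y+W_{m,1})\le\varphi(y).$$
By monotonicity, survival from any $y$ has probability at most $C(y^++b)/\sqrt m$. The arithmetic–geometric mean inequality over $d$ finishes the proof. ∎

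Call a path *leading* if each of its nodes, except the top one, has the largest radius among its siblings. Call it *$b$-admissible* if it is leading, has at most $D$ steps, has $r(x_0)\le2\ell$, and has at most $N$ steps that are not $b$-calm.

**Lemma 6.** *On $\mathcal G$, a $b$-admissible path whose longest $b$-calm clean run has length $m$ ends at radius at most $CN\ell\max(b,\sqrt m)$. For a fixed path and any $m\ge1$,*
$$\mathbb P(\mathcal G,\ b\text{-admissible, contains a }b\text{-calm clean run of length }m)\le\big(D^{o(1)}b/\sqrt m\big)^D .$$

*Proof.* Fix the types and the positions of the non-calm steps, for which there are $e^{O(D)}$ choices. The non-calm steps cut the path into at most $N+1$ calm stretches. Let $m_k$ be the length of the longest clean run in stretch $k$. Put $y_0=b$ and $y_k=\max(y_{k-1},\sqrt{m_k})$.

On $\mathcal G$, (16) shows that stretch $k$ adds at most $2b+2\ell\sqrt{m_k+1}$ to the radius. Any single step of a leading path adds at most $\ell$. So stretch $k$ starts at radius at most $CN\ell y_{k-1}$, and the first assertion follows in the same way.

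Given the earlier steps and this bound on its starting radius, Lemma 5 bounds the probability of stretch $k$ by
$$\min\big(1,CN\ell y_{k-1}/\sqrt{m_k}\big)^D\le(CN\ell y_{k-1}/y_k)^D .$$
The product telescopes, and $(CN\ell)^{N+1}=D^{o(1)}$. ∎

#### 2) The induction for part (a)

Set
$$b_1=6,\qquad b_2=D^{\varepsilon/8},\qquad m_0=\lceil(14C_*)^2\rceil,\qquad M=13+3\sqrt{m_0}.$$
Define the absolute constant $c\in(0,1)$ by $\Phi(\sqrt2M)=e^{-2c}$. We prove by induction on $j$ that
$$\mathbb P(r(Q_j)>b_1)\le e^{-cD},\qquad\mathbb P(r(Q_j)>b_2)\le e^{-D\sqrt\ell}. \tag{17}$$
Assume (17) for $1\le j\le h$, where $0\le h\le H$, and consider a tree of depth $h$.

Calmness is independent between steps. So a fixed path of at most $D$ steps has

- more than $N$ non-$b_1$-calm steps with probability at most $e^{-cD\ell^{2/3}/2}$;
- more than $\ell^2$ non-$b_1$-calm steps with probability at most $D^{-D}$;
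- more than $N$ non-$b_2$-calm steps with probability at most $D^{-D}$.

Call a node *large* if its radius exceeds $M$. A *source* is a large node with no large child. On $\mathcal G$, a source has radius at most $M+\ell\le2\ell$. Every large node is the top of a leading path of large nodes that starts at a source. Put $n_0=\lfloor cD/(4\ln K)\rfloor$.

*Step 1: there are no long paths.* We show that the tree contains such a path with $n_0$ steps with probability at most $D^{-\varepsilon D/5}$. Fix a path, work on $\mathcal G$, and let $m=\lceil D^{1-\varepsilon/4}\rceil$.

Suppose first that it contains a $b_2$-calm clean run of length $m$. By Lemma 6 and the third bound above, this has probability at most $D^{-(1/2-\varepsilon/4-o(1))D}$.

Otherwise, except with probability $D^{-D}$, it has a $b_1$-calm stretch of length at least $D/\ell^3$ in which all clean runs are shorter than $m$. Fix the stretch and its types, in $e^{O(D)}$ ways. Put $J=\lceil\log_2D\rceil$. The stretch contains at least $D^{\varepsilon/5}$ consecutive blocks, each having $2J$ unclean steps and ending with one.

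Given a starting radius of at most $D$, each block meets its requirements with probability at most $2^{-D}$. To see this, consider two cases.

- A clean run of length $m_0$ occurs after the block's $J$-th unclean step. Then Lemma 5 gives the bound $(7C_*/\sqrt{m_0})^D\le2^{-D}$.
- No such run occurs. The radius after the $J$-th unclean step must be at most $D$. By (16), the final value is then a vector of radius at most $1+2b_1=13$, plus a centered Gaussian vector with i.i.d. coordinates of variance at most $m_0$. By (15), the final node is large with probability at most $e^{-2D}$.

All the blocks together thus have probability at most $e^{O(D)}2^{-D^{1+\varepsilon/5}}$. A union bound over the $2D^{(1-\varepsilon)D/2}$ paths proves the claim.

Outside the events just excluded, a large root is reached from a source by one of at most $2K^{n_0}\le2e^{cD/4}$ shorter paths.

*Step 2: the second bound in (17).* If $r(Q_{h+1})>b_2$, then $r(V_h)>b_2/2$ except with probability $D^{-D}$. Consider a short leading path from a source to such a root. It fails to be $b_1$-admissible with probability at most $e^{-cD\ell^{2/3}/2}$.

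If it is admissible, Lemma 6 forces a $b_1$-calm clean run of length at least $D^{\varepsilon/4-o(1)}$. The same lemma bounds the probability of this by $D^{-(\varepsilon/8-o(1))D}$. Summing over the short paths and adding the excluded events gives at most $e^{-D\sqrt\ell}$.

*Step 3: the first bound in (17).* Condition on two sibling values $x,x'$ of radius at most $M$. By log-concavity of $\Phi$, the first score dominates the second with probability
$$\prod_d\Phi\big((x_d-x_d')/\sqrt2\big)\le\Phi(\sqrt2M)^D=e^{-2cD}.$$
So a node prunes while having no large child with probability at most $K^2e^{-2cD}$.

A source that does not prune must have an edge reward of radius above $3$, or two scores of radius above $b_1$. Otherwise its radius would be at most $(M+3+b_1)/2\le M$. By (15) and (17), a given node is therefore a source with probability $O(e^{-2cD})$.

With Step 1, every node of height at most $h$ is large with probability at most $e^{-3cD/2}$. Hence every node of height at most $h+1$ prunes with probability $O(e^{-3cD/2})$.

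Let $\Delta_j$ be the value of a node of height $j$ minus the plain average of its children's scores. It vanishes unless the node prunes. Its sup-norm is at most twice the largest absolute coordinate of a path reward, and so has $L^{10}$ norm $D^{O(1)}$. Unrolling the recursion and applying Hölder's inequality,
$$\mathbb E\|V_h-U_h\|_\infty\le\sum_{j\le h}\mathbb E\|\Delta_j\|_\infty\le D^{O(1)}e^{-1.35cD}\le\tfrac12e^{-cD}.$$

Finally, $Q_{h+1}=(V_h-U_h)+(U_h+\xi)$. The second term has i.i.d. centered Gaussian coordinates of variance at most $2$. Markov's inequality and (15) give
$$\mathbb P(r(Q_{h+1})>6)\le\tfrac12e^{-cD}+e^{-2D}\le e^{-cD}.$$
This closes the induction and proves (a).

#### 3) Part (b)

Let $H=\lfloor(1+\varepsilon)H_*\rfloor$, and suppose that $\mathbb E\|V_h-U_h\|_\infty\le\sqrt D$ for all $h\le H$. Use the decomposition of $Q_h$ above.

Part (a) applies for $h\le H/2$. For a large constant $b\ge1$ it gives, uniformly in that range,
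$$\mathbb P(Q_h\prec b\mathbf 1)\ge\Phi\big((b-1)/\sqrt2\big)^D-e^{-cD}\ge e^{-cD},\qquad\mathbb P(Q_h\prec3\sqrt\ell\,\mathbf 1)=1-o(1).$$
Since $D/H\to0$, our assumption also gives $\mathbb P(Q_h\prec\sqrt H\,\mathbf 1)=1-o(1)$ uniformly for $h\le H$.

Apply Lemma 2 from height $0$ with $n=H$. Require each coordinate of $W$ to increase by at least $b$ in each of the first $\lceil3\sqrt\ell\rceil$ steps. This has probability $e^{-O(D\sqrt\ell)}$.

Require its subsequent displacement to stay nonnegative, and to be at least $\sqrt H$ throughout $(H/2,H]$. In each coordinate, the first condition has probability at least $1/(C\sqrt H)$ by Sparre Andersen's theorem. The second has probability bounded below. Both are increasing events, so Harris's inequality bounds their intersection below by $1/(C'\sqrt H)$.

On this event, the product in Lemma 2 is at least $e^{-O(D\sqrt\ell)-o(H)}$. Therefore
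$$1\ge K^HH^{-D/2}e^{-o(D\ell)}=\exp\big((\varepsilon/2-o(1))D\ell\big),$$
a contradiction. ∎
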